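# Confidence Bands for Regression Curves and their Derivatives with an Arbitrary Bounded Nuisance Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a smooth likelihood model $f(y;\theta(x),\eta(x))$ in which the curve of interest $\theta$ lies in a known Hölder ball. We construct confidence bands for $\theta$ and its derivatives that have at least the nominal coverage at every sample size, for every measurable nuisance curve $\eta$ with values in a given compact interval. Under an identifiability condition and a positive continuous design density, their width has the usual minimax order whenever $\eta$ is Hölder continuous, however small its unknown exponent. At smooth interior curves $\theta$, and outside a sequence of critical exponents, the upper and lower margins both attain the exact optimal constant. These constants are determined by two one-sided information numbers, which replace the Fisher information.

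**Key Words:** Confidence band; Exact constant; Incidental parameters; Mixture model; Multiparameter local likelihood; Optimal recovery.

**AMS subject classifications.** Primary 62G15; secondary 62G08, 62C20.

**Short title.** Bands with an arbitrary nuisance curve

## 1 Introduction

In multiparameter local likelihood, each parameter of the response distribution is an unknown function of the covariate (Aerts and Claeskens, 1997). Claeskens and Van Keilegom (2003) obtained simultaneous confidence bands for such curves and their derivatives. Their coverage statement is asymptotic, it requires all the curves to be smooth, and it leaves optimality open. For a single curve, bands with uniform coverage have since been studied in depth (Giné and Nickl, 2010; Chernozhukov, Chetverikov and Kato, 2014). Some restriction on that curve is unavoidable (Low, 1997).

We ask whether smoothness must also be assumed for the curve in which we are not interested. The question matters because a rapidly varying nuisance curve can imitate a change in the curve of interest. A rough mean, for instance, slows down estimation of a variance (Wang, Brown, Cai and Levine, 2008; Shen, Gao, Witten and Han, 2020; Aronow and Lopatto, 2026).

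Two general remedies are known. Scores that are orthogonal to higher order tolerate a slowly estimated nuisance, but its rate has to be assumed (Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024; see Escanciano and Terschuur, 2026, on the cost of orthogonality). Estimating functions that are unbiased at every nuisance value need no rate; see Bonhomme, Jochmans and Weidner (2026) on this approach to the problem of Neyman and Scott (1948). Often, however, no such function exists. This is so for the shape of a gamma distribution with unknown rate, by completeness of the exponential family.

We show that a band can be valid without any smoothness of the nuisance curve and still make optimal use of the smoothness that is present. Let $\theta$ lie in a known Hölder ball of order $\beta$, and let $\eta$ take values in a known compact interval. For a smooth likelihood we obtain a single band with the following properties.

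1. At every sample size it covers $\theta$ and its derivatives of order less than $\beta$ with probability at least $1-\alpha$, whatever the measurable function $\eta$.
2. Suppose that the design density is positive and continuous, and that the model satisfies an identifiability condition. If $\eta$ is Hölder continuous of any order $s>0$, the band for $\theta^{(j)}$ has width of order $(\log n/n)^{(\beta-j)/(2\beta+1)}$. The value of $s$ is not used.
3. Under the same conditions, at smooth interior curves $\theta$, no band with such uniform coverage improves either margin by a constant factor. For $s>\beta/(4\beta+2)$ this holds at each individual pair $(\theta,\eta)$. For smaller $s$ it holds in a local minimax sense, provided that $\beta/\{(4\beta+2)s\}$ is not an integer.

The optimal constants involve separate information numbers for an increase and for a decrease of $\theta$. The optimal band is therefore asymmetric in general. The two numbers depend on $s$ only through the smallest even integer exceeding $\beta/\{(2\beta+1)s\}$. For the gamma shape they differ, and they drop infinitely often as $s$ tends to zero.

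Several earlier ideas enter the proofs.

- Exact sup-norm constants and their link with optimal recovery are due to Korostelev (1993) and Donoho (1994). Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001) give the testing versions.
- Armstrong and Kolesár (2018) assess uniformly valid procedures by their performance at smooth curves.
- Robins and van der Vaart (2006) build confidence sets by bounding the error of an independent pilot estimator.
- For one-sided inference and the geometry of mixtures see Donoho (1988) and Lindsay (1995). Our identifiability condition is related to that of Chen (1995).
- Our bias correction is a generalized jackknife (Schucany, Gray and Owen, 1971), close to the split-sample Taylor estimators of Koltchinskii and Li (2023).
- Oscillating nuisance curves with controlled moments appear in the lower bounds of Wang et al. (2008) and Shen et al. (2020).

Section 2 contains the construction and the main results. Examples and extensions follow in Section 3. The regularity conditions and the proofs are collected in Section 4.

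## 2 Main Results for Two-Parameter Models

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed, with $X_i\in[0,1]$ and $n\ge2$. Given $X=x$, the response has density $f(y;\theta(x),\eta(x))$. The form of $f$ is known, and $\vartheta=(\theta,\eta)$ ranges over a product $\Theta\times\Gamma$ of compact intervals. Integrals of densities are taken with respect to the dominating measure.

Fix $\beta,L>0$, and let $p$ be the largest integer smaller than $\beta$. Define
$$
[g]_\beta=\sup_{x\ne x'}\frac{|g^{(p)}(x)-g^{(p)}(x')|}{|x-x'|^{\beta-p}},\qquad
\Sigma=\{\theta:[0,1]\to\Theta:\ [\theta]_\beta\le L\}.
$$
For $0<s\le1$, let $\mathcal N(s,M)$ be the set of $\eta:[0,1]\to\Gamma$ with $[\eta]_s\le M$. Throughout, $j\in\{0,\ldots,p\}$ and
$$
h=(\log n/n)^{1/(2\beta+1)},\qquad \rho=\beta/(2\beta+1).
$$
Thus $h^{\beta-j}$ is the sup-norm minimax rate for a $j$th derivative in ordinary regression (Stone, 1982). We write $g_+$ and $g_-$ for the positive and negative parts of $g$.

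Three conditions are used, stated in full in Section 4. Condition (R0) asks for a positive continuous design density, and (R1) is a smoothness and moment condition on $f$. Condition (R2)$_m$ says that mixing over $\eta$ cannot exactly imitate a change in $\theta$, and that the local mixing directions up to order $2m$ are nondegenerate.

### 2.1 One-Sided Information

For an integer $m\ge1$, write $f=f(\cdot;\theta,\eta)$ and define
$$
I_m^\pm(\vartheta)=\inf\int\frac1f\Big[\pm\partial_\theta f+\sum_{r=1}^{2m-1}c_r\,\partial_\eta^rf+\int_\Gamma\{f(\cdot;\theta,\eta')-f\}\,\nu(d\eta')\Big]^2. \tag{2.1}
$$
The infimum is over real numbers $c_r$ and finite nonnegative measures $\nu$.

The expression in square brackets is the first-order change of the density when $\theta$ moves up or down and the nuisance tries to hide the move. The $c_r$ alter the moments of a small rapid oscillation of $\eta$. The measure $\nu$ replaces $\eta$ by other values in a small fraction of the observations. Since $\nu$ cannot be negative, the two signs may give different answers. Taking $m=1$ and imposing $\nu=0$ gives the usual efficient information.

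For a bounded vector-valued statistic $w(y)$ and a probability measure $G$ on $\Gamma$, put $\mu(\theta,G)=\int E_{\theta,\eta}w(Y)\,G(d\eta)$. Let $U\subset\mathbb R^2$ be open. A *bracket of order $m$ on $U$ with bounds $J^\pm>0$* consists of such a statistic and two bounded $C^\infty$ functions $\tau^\pm$, with bounded derivatives of every order, that satisfy the following.

- **(B1)** $\tau^-(\mu(\theta,G))\le\theta\le\tau^+(\mu(\theta,G))$ for all $\theta\in\Theta$ and all $G$.
- **(B2)** There is a $C$ such that $|\tau^\pm(\mu(\theta,G))-\theta|\le Ct^{2m}$ whenever $(\theta,\eta)\in U\cap(\Theta\times\Gamma)$ and $G$ is supported within distance $t$ of $\eta$.
- **(B3)** $\mathrm{Var}_\vartheta\{\nabla\tau^\pm(E_\vartheta w)^t\,w(Y)\}\le1/J^\pm$ for $\vartheta\in U\cap(\Theta\times\Gamma)$.

Property (B1) is global and will give coverage. The other two are local and will give the width.

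**Lemma 2.1** *Assume (R1), and (R2)$_m$ at $\vartheta_0\in\Theta\times\Gamma$. For all sufficiently small $J^\pm>0$ there is a bracket of order $m$ with bounds $J^\pm$ on a neighborhood of $\vartheta_0$. If $\vartheta_0$ is an interior point, then $I_m^\pm(\vartheta_0)>0$ and any $0<J^\pm<I_m^\pm(\vartheta_0)$ can be used.*

For each $m$ and each pair of positive rationals $J^\pm$, consider the open sets that carry a bracket. Countably many of them cover their union. We retain one bracket for each of these sets, and so obtain a countable family.

### 2.2 Construction of the Bands

Let $\mathcal K_j$ be the set of $K\in C_c^\infty(\mathbb R)$ with $\int v^rK(v)\,dv=j!\,1(r=j)$ for $0\le r\le p$. Its members have a finite bias constant
$$
b(K)=\sup_{[g]_\beta\le1}\Big|g^{(j)}(0)-\int Kg\Big|.
$$
We retain a countable subfamily that, for every integer $R$, is $L^2$-dense among the members supported in $[-R,R]$. We also fix $\tilde K\in\mathcal K_j$ with $\int v^{p+1}\tilde K=0$, and set $\tilde K_q(v)=q^{-2j-2}\tilde K(v/q^2)$.

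An elementary upper envelope for $\theta^{(j)}$ is specified by a retained bracket, a retained kernel $K$, a compact interval $B\subset(0,1)$ with rational endpoints, and integers $q\ge2$ and $N$ with
$$
1/N<\rho,\qquad (1-1/N)\min(\beta,1)>\rho. \tag{2.2}
$$

Divide $[0,1]$ into bins $\Pi_k$ of length $\omega=1/\lceil n^{1-1/N}\rceil$. The first $\lfloor n/q\rfloor$ observations form the pilot sample, and the others form the main sample. Suppose that $n_k$ main observations fall in $\Pi_k$. Using the order of their indices, form $N$ disjoint groups of size $\lfloor n_k/N\rfloor$. For nonempty $A\subset\{1,\ldots,N\}$, let $\bar w_{kA}$ be the average of $w(Y_i)$ over the groups in $A$. Define the pseudo-responses
$$
V_k^\pm=\sum_{A\ne\emptyset}\frac{(-1)^{N-|A|}|A|^N}{N!}\,\tau^\pm(\bar w_{kA}). \tag{2.3}
$$

We smooth the upper pseudo-responses where the weight is positive, and the lower ones where it is negative:
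$$
T(x)=\sum_k\{W_k(x)_+V_k^+-W_k(x)_-V_k^-\},\qquad
W_k(x)=h^{-j-1}\int_{\Pi_k}K\Big(\frac{t-x}h\Big)dt. \tag{2.4}
$$
Let $\tilde T(x)$ be the same statistic, computed from the pilot sample with kernel $\tilde K_q$.

Let $\mathcal E$ be the event that two requirements are met. First, the windows of both kernels around all $x\in B$ lie in $[0,1]$. Second, each bin meeting these windows contains at least $\max(N,n\omega/q^2)$ observations from each sample. Write $E'$ and $\mathrm{Var}'$ for moments given the pilot sample and the bin labels of the main sample. Put $e_n=(nh^{2j+1})^{-1/2}=h^{\beta-j}(\log n)^{-1/2}$.

**Lemma 2.2** *Assume (R1). There is a constant $C_0$, depending only on $f,\Theta,\Gamma,\beta,L$ and the specification of the envelope, such that on $\mathcal E$,*
$$
E'T(x)\ge\theta^{(j)}(x)-Lb(K)h^{\beta-j}-C_0e_n,\qquad \mathrm{Var}'\,T(x)\le C_0^2e_n^2 .
$$
*This holds for all $n\ge2$, all $x\in B$, all design distributions, all $\theta\in\Sigma$ and all measurable $\eta:[0,1]\to\Gamma$.*

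On $\mathcal E$ and for $x\in B$, the elementary upper envelope of level $\alpha'$ is
$$
u(x)=\tilde T(x)+\max_B(T-\tilde T)+Lb(K)h^{\beta-j}+C_0(1+\alpha'^{-1/2})e_n. \tag{2.5}
$$
In all other cases $u(x)=+\infty$. Elementary lower envelopes are obtained by applying the construction to $-\theta$.

Enumerate all elementary envelopes, for both sides and all $j$, and give the $i$th one the level $\alpha2^{-i}$. Let $u_j$ be the infimum of the upper envelopes for $\theta^{(j)}$, and $l_j$ the supremum of the lower ones. The band $[l_j,u_j]$ depends only on the data and on $f,\Theta,\Gamma,\beta,L,\alpha$. Since $e_n=o(h^{\beta-j})$, dividing the level in this way has no first-order cost.

**Theorem 2.1** *Assume (R1).*

*(i) For every $n\ge2$, every design distribution, every $\theta\in\Sigma$ and every measurable $\eta:[0,1]\to\Gamma$,*
$$
P\{l_j(x)\le\theta^{(j)}(x)\le u_j(x)\ \text{for all }x\in(0,1),\ j=0,\ldots,p\}\ge1-\alpha .
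$$

*(ii) Let $0<s\le1$ and $2ms>\rho$. Assume also (R0), and (R2)$_m$ at every point of $\Theta\times\Gamma$. For each $M$ and each compact $B_0\subset(0,1)$ there is a $C$ such that*
$$
\sup_{\theta\in\Sigma,\ \eta\in\mathcal N(s,M)}P\Big\{\sup_{B_0}(u_j-l_j)>Ch^{\beta-j}\Big\}\to0 .
$$

### 2.3 Exact Optimal Margins

Fix $x_0\in(0,1)$, $\theta\in\Sigma$ and $\eta_0\in\mathcal N(s,M)$. We call this triple *regular* if $\theta$ has $p+1$ continuous derivatives, $[\theta]_\beta<L$, and $\vartheta_0=(\theta(x_0),\eta_0(x_0))$ is interior to $\Theta\times\Gamma$. For $\beta=2$, the first two requirements say that $\theta''$ is continuous and $\sup|\theta''|<L$.

Let $P_x(v)=\theta^{(\beta)}(x)v^\beta/\beta!$ if $\beta$ is an integer, and $P_x=0$ otherwise. The optimal constants are the values of an asymmetric recovery problem:
$$
\Delta_{jm}^\pm=\sup\Big\{\pm g^{(j)}(0):\ g\in C_c^\infty,\ \ [g+P_{x_0}]_\beta\le L,\ \ f_X(x_0)\int\big(I_m^+g_+^2+I_m^-g_-^2\big)\le\frac2{2\beta+1}\Big\}, \tag{2.6}
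$$
where $I_m^\pm=I_m^\pm(\vartheta_0)$. For $\beta<1$ the supremum is approached by smoothing $g=\pm(\Delta-L|v|^\beta)_+$, and
$$
\Delta_{0m}^\pm=L^{1/(2\beta+1)}\Big\{\frac{\beta+1}{2\beta^2f_X(x_0)I_m^\pm}\Big\}^{\beta/(2\beta+1)}. \tag{2.7}
$$
This is the constant of Korostelev (1993), with one-sided information in place of the inverse variance.

For a band $[l,u]$, define the normalized margins near $x_0$ by
$$
D_n^+(\varepsilon)=h^{j-\beta}\sup_{|x-x_0|\le\varepsilon}\{u(x)-\theta^{(j)}(x)\},\qquad
D_n^-(\varepsilon)=h^{j-\beta}\sup_{|x-x_0|\le\varepsilon}\{\theta^{(j)}(x)-l(x)\}.
$$
Let $\mathcal N_\varepsilon$ be the set of $\eta:[0,1]\to\Gamma$ with $\sup|\eta-\eta_0|+[\eta-\eta_0]_s\le\varepsilon$.

**Theorem 2.2** *Assume (R0) and (R1). Let $(x_0,\theta,\eta_0)$ be regular, let $2ms>\rho$, and assume (R2)$_m$ at $\vartheta_0$. Then $\Delta_{jm}^\pm<\infty$. For either sign and every $c>\Delta_{jm}^\pm$, there is an $\varepsilon>0$ such that the band $[l_j,u_j]$ satisfies*
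$$
\sup_{\eta\in\mathcal N_\varepsilon}P_{\theta,\eta}\{D_n^\pm(\varepsilon)>c\}\to0 .
$$

**Theorem 2.3** *Assume (R0) and (R1). Let $(x_0,\theta,\eta_0)$ be regular and let $(2m-2)s<\rho$. Consider any sequence of bands for the $j$th derivative on a fixed neighborhood of $x_0$. Suppose that its coverage is at least $1-\alpha-o(1)$, uniformly over $\Sigma$ and over all measurable nuisance curves with values in $\Gamma$. Then, for either sign, every $c<\Delta_{jm}^\pm$ and every small $\varepsilon>0$,*
$$
\liminf_{n\to\infty}\ \sup_{\eta\in\mathcal N_\varepsilon}P_{\theta,\eta}\{D_n^\pm(\varepsilon)>c\}\ge1-\alpha .
$$
*For $m=1$ the same holds with the single curve $\eta=\eta_0$ in place of the supremum.*

The two theorems combine as follows.

**Corollary 2.1** *Assume (R0) and (R1), and let $(x_0,\theta,\eta_0)$ be regular. Suppose that $\rho/(2s)$ is not an integer, put $m=\lceil\rho/(2s)\rceil$, and assume (R2)$_m$ at $\vartheta_0$. In the sense of Theorems 2.2 and 2.3, the smallest attainable upper and lower margins are $\Delta_{jm}^+h^{\beta-j}$ and $\Delta_{jm}^-h^{\beta-j}$. The band of Section 2.2 attains both, for all $j$ and all such $s$ simultaneously.*

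Since $\rho<1/2$, every $s\ge1/4$ gives $m=1$. In that range the band is optimal curve by curve.

## 3 Applications and Extensions

Condition (R1) is immediate in the examples below. The relation in (R2)$_m$(b) has the form $a\,\partial_\theta f+\mathcal Tf=0$, where $\mathcal T$ is a compactly supported distribution acting on the nuisance argument. It suffices to show that $a=0$ and that $\mathcal T$ annihilates $e^{z\eta'}$ for all $z$ in some segment of the complex plane. By analyticity, $\mathcal T$ then annihilates all polynomials. Applying it to $(\eta'-\eta)^{2m}$ gives $\nu=0$, and the lower powers give $c_r=0$.

### 3.1 The Shape of a Gamma Distribution

Let $f$ be the gamma density with shape $\theta$ and rate $\eta$, both bounded away from zero. A mixture over $\eta$ equals $y^{\theta-1}$ times an entire function that is positive at zero, so it determines $\theta$. The function $y^{1-\theta}\mathcal Tf$ is entire, whereas $y^{1-\theta}\partial_\theta f$ has a logarithmic singularity. Hence $a=0$. Uniqueness of Laplace transforms then gives $\mathcal T=0$. So (R2)$_m$ holds for every $m$.

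Let $L_r$ be the Laguerre polynomial of index $\theta-1$ evaluated at $\eta Y$, and write $(\theta)_r=\theta(\theta+1)\cdots(\theta+r-1)$. The functions $\partial_\eta^rf/f$, $1\le r\le k$, have the same span as $L_1,\ldots,L_k$. Rodrigues' formula and the generating function give
$$
E_\vartheta L_r^2=\frac{(\theta)_r}{r!},\qquad E_\vartheta(L_r\,\partial_\theta\log f)=-\frac1r,\qquad E_{\theta,\eta'}L_r=\frac{(\theta)_r}{r!}\,t^r,\quad t=1-\frac\eta{\eta'}.
$$
Let $S$ be the residual of the score after projection on $L_1,\ldots,L_{2m-1}$. Then
$$
E_{\theta,\eta'}S=\log(1-t)+\sum_{r=1}^{2m-1}\frac{t^r}r=-\int_0^t\frac{v^{2m-1}}{1-v}\,dv\le0 .
$$
By the Cauchy–Schwarz inequality with $-S$, the choice $\nu=0$ is optimal for the minus sign in (2.1). For the plus sign, a positive multiple of $\partial_\eta^{2m}f$ removes the component along $L_{2m}$, and Lemma 4.1 permits this choice. Thus, at interior points,
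$$
I_m^-=\sum_{r\ge2m}\frac{r!}{r^2(\theta)_r},\qquad 0<I_m^+\le\sum_{r\ge2m+1}\frac{r!}{r^2(\theta)_r}.
$$

Both numbers tend to zero as $m\to\infty$, and $I_1^-$ is the ordinary efficient information. For $\theta=1$ we get $I_1^-\approx0.645$, $I_1^+\le0.395$ and $I_2^-\approx0.284$. By (2.7), the upper margin is strictly the larger one when $\beta<1$. The reason is that variation in the rate adds dispersion, and so can conceal a larger shape.

### 3.2 Location and Scale Models

For a normal response with mean $\theta$ and variance $\eta$, the function $\partial_\theta f$ is odd about $\theta$ and all nuisance terms are even. This observation and a Fourier transform verify (R2)$_m$. It also gives $I_m^\pm=1/\eta$ for all $m$. An arbitrary variance curve, bounded away from zero and infinity, therefore causes no loss of information.

Next let $\theta$ be the scale and $\eta$ the location of a Student distribution with $k$ known degrees of freedom. As $y\to\infty$, the ratio of a mixture with scale $\theta'$ to $f$ tends to $(\theta'/\theta)^k$. Moreover $\mathcal Tf/f\to0$, while $\partial_\theta f/f\to k/\theta$.

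For logistic errors, the first ratio tends to zero or infinity unless $\theta'=\theta$. Here $\mathcal Tf/f$ is bounded and $\partial_\theta f/f$ is not. In both models a Fourier transform completes the verification of (R2)$_m$, so all our results apply to the scale curve.

The normal variance is different. If $\theta$ is the variance and $\eta$ the mean, then $\partial_\theta f=\frac12\partial_\eta^2f$. Hence $I_1^-=0$ and $\Delta_{01}^-=\infty$. Theorem 2.3 does not require (R2). It shows that no uniformly valid band has a lower margin of order $h^\beta$, even when the true mean is constant.

### 3.3 Latent Heterogeneity and Lack of Fit

The proof of Theorem 2.1(i) is unchanged if $Y$ given $X=x$ has density $\int f(y;\theta(x),\eta)\,G_x(d\eta)$, for an arbitrary probability kernel $G_x$ on $\Gamma$. Coverage therefore persists when the nuisance depends on unobserved variables.

In particular, reject a family of curves in $\Sigma$ when none of its members lies in the band. This lack-of-fit test has level at most $\alpha$ at every sample size, under any such heterogeneity.

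### 3.4 Scope of the Results

Optimality is proved for each margin separately, and not for their sum. When $\rho/(2s)$ equals an integer $m$, the theorems only place the optimal constant between $\Delta_{jm}^\pm$ and $\Delta_{j,m+1}^\pm$. No bound on the width is claimed when $\eta$ is not Hölder continuous.

The brackets come from a separation argument, and we have not studied their numerical construction. Any finite selection of the elementary envelopes retains the coverage guarantee.

## 4 Regularity conditions and proofs

**Conditions**

**(R0)** The design has a continuous positive density $f_X$ on $[0,1]$.

**(R1)** There is a compact rectangle $\Omega$, containing $\Theta\times\Gamma$ in its interior, near which $f(y;\vartheta)$ is a positive density that is infinitely differentiable in $\vartheta$. Let $H_k(y)$ be one plus the supremum over $\Omega$ of the absolute values of all partial derivatives of $\log f(y;\cdot)$ of orders $1,\ldots,k$. Then $\sup_{\vartheta\in\Omega}E_\vartheta H_k(Y)^r<\infty$ for all $k$ and $r$. Further, for each $\vartheta=(\theta,\eta)\in\Theta\times\Gamma$, the moment $E_\vartheta\{f(Y;\theta,\eta')/f(Y;\vartheta)\}^3$ is bounded for $\eta'$ near $\eta$.

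For the last condition, define the normalized Taylor remainder
$$
R_\vartheta(y;\eta')=\int_0^1\frac{(1-t)^{2m-1}}{(2m-1)!}\,\partial_\eta^{2m}f\big(y;\theta,\eta+t(\eta'-\eta)\big)\,dt ,
$$
so that
$$
f(\cdot;\theta,\eta')=\sum_{r=0}^{2m-1}\frac{(\eta'-\eta)^r}{r!}\,\partial_\eta^rf+(\eta'-\eta)^{2m}R_\vartheta(\cdot;\eta'). \tag{4.1}
$$

**(R2)$_m$** holds at $\vartheta=(\theta,\eta)$ if both of the following are true.

(a) The density $f(\cdot;\vartheta)$ is not of the form $\int_\Gamma f(\cdot;\theta',\eta')\,G(d\eta')$ with $\theta'\in\Theta\setminus\{\theta\}$ and $G$ a probability measure.

(b) The relation
$$
a\,\partial_\theta f+\sum_{r=1}^{2m-1}c_r\,\partial_\eta^rf+\int_\Gamma R_\vartheta(\cdot;\eta')\,\nu(d\eta')=0\quad\text{a.e.},
$$
with real $a,c_r$ and a finite measure $\nu\ge0$, forces $a$, all $c_r$ and $\nu$ to vanish.

Under (R1), every derivative of $f$ has bounded $L^1$ norm on $\Omega$. By Taylor's formula, $\vartheta\mapsto f(\cdot;\vartheta)$ is then a smooth map into $L^1$, and $R_\vartheta(\cdot;\eta')$ is $L^1$-continuous in $(\vartheta,\eta')$.

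Let $\tilde I_m^\pm$ be defined as in (2.1), with $R_\vartheta(\cdot;\eta')$ in place of $f(\cdot;\theta,\eta')-f$.

**Lemma 4.1** *Assume (R1). At interior points, $\tilde I_m^\pm=I_m^\pm$, and the infimum in (2.1) is unchanged by the restriction $c_{2m-1}=0$.*

**Proof.** Equation (4.1) gives $\tilde I_m^\pm\le I_m^\pm$. For the converse, use the norm $\|g\|_f^2=\int g^2/f$. By the Cauchy–Schwarz inequality and (R1), $\|\partial_\eta^rf(\cdot;\theta,\eta')\|_f$ is bounded for $\eta'$ near $\eta$, for every $r$. Taylor expansions in $\eta'$ around $\eta$ are therefore valid in this norm.

Take a candidate of finite norm for $\tilde I_m^\pm$. Move the mass that $\nu$ gives to $(\eta-t,\eta+t)$ to the point $\eta+t$. The candidate changes by $O(t)$ in norm, and by (4.1) it now has the form in (2.1).

Finally, as $t'\downarrow0$,
$$
\frac{(2m-1)!}{t'^{\,2m-1}}\Big\{f(\cdot;\theta,\eta\pm t')-f-\sum_{r=1}^{2m-2}\frac{(\pm t')^r}{r!}\partial_\eta^rf\Big\}\to\pm\partial_\eta^{2m-1}f
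$$
in norm. So the term of order $2m-1$, whatever its sign, can be approximated by a positive point mass and terms of lower order. □

**Proof of Lemma 2.1.** We show that $\tilde I_m^+(\vartheta_0)>0$, and construct $\tau^+$ for any $0<J<\tilde I_m^+(\vartheta_0)$. Replacing $\theta$ by $-\theta$ gives $\tau^-$, and the two statistics $w$ are then concatenated. Lemma 4.1 gives the assertion for interior points. In this proof $\vartheta_0=(\theta_0,\eta_0)$ is a fixed point, $f=f(\cdot;\vartheta_0)$ and $R=R_{\vartheta_0}$.

*Step 1: a one-sided score.* Let $\Psi$ be the space of bounded $\psi$ with $\int\psi\,\partial_\eta^rf=0$ for $1\le r\le2m-1$. An integrable function that annihilates $\Psi$ is a linear combination of these derivatives. Consider the linear map
$$
\psi\mapsto\Big(\int\psi\,\partial_\theta f,\ \ \eta'\mapsto\int\psi R(\cdot;\eta')\Big)\in\mathbb R\times C(\Gamma)
$$
and the open convex sets $O_J=\{(t,g):t>\sqrt J,\ \min g>0\}$.

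Suppose that the image of $\Psi$ misses $O_0$. The Hahn–Banach theorem then gives $a\ge0$ and $\nu\ge0$, not both zero, such that $a\partial_\theta f+\int R\,d\nu$ annihilates $\Psi$. This contradicts (R2)$_m$(b). Some $\psi\in\Psi$ is thus mapped into $O_0$, and the Cauchy–Schwarz inequality gives
$$
\tilde I_m^+\ge\Big(\int\psi\,\partial_\theta f\Big)^2\Big/\int\psi^2f>0 .
$$

Now let $0<J<\tilde I_m^+$, and suppose that the image of $\{\psi\in\Psi:\int\psi^2f\le1\}$ misses $O_J$. Separation gives $a\ge0$ and $\nu\ge0$, not both zero, with
$$
\Big|\int\psi\Big(a\,\partial_\theta f+\int R\,d\nu\Big)\Big|\le a\sqrt J\,\Big(\int\psi^2f\Big)^{1/2},\qquad\psi\in\Psi .
$$
By the Riesz representation theorem there are constants $c_r$ such that
$$
\Big\|a\,\partial_\theta f+\sum_rc_r\partial_\eta^rf+\int R\,d\nu\Big\|_f\le a\sqrt J .
$$
If $a=0$, this contradicts (R2)$_m$(b). If $a>0$, it contradicts $J<\tilde I_m^+$. After normalization we therefore have $\psi\in\Psi$ with
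$$
\int\psi\,\partial_\theta f=1,\qquad\min_{\eta'\in\Gamma}\int\psi R(\cdot;\eta')>0,\qquad\int\psi^2f<1/J .
$$

*Step 2: a local functional.* By the linear independence in (R2)$_m$(b), there are bounded $w_1,\ldots,w_{2m-1}$ with $\int w_r\partial_\theta f=0$ and $\int w_r\partial_\eta^{r'}f=1(r=r')$ for $1\le r'\le2m-1$. For $\vartheta$ near $\vartheta_0$ we can then choose smooth coefficients $a_r(\vartheta)$ such that
$$
\psi_\vartheta=\psi-a_0(\vartheta)-\sum_{r=1}^{2m-1}a_r(\vartheta)w_r
$$
annihilates $\partial_\eta^rf(\cdot;\vartheta)$ for $0\le r\le2m-1$. Here $a_r(\vartheta_0)=0$ for $r\ge1$.

Since $\int R_\vartheta=0$, continuity shows that $\int\psi_\vartheta R_\vartheta(\cdot;\eta')$ remains positive and bounded on $\Gamma$. By (4.1), for $(\theta,\eta)$ near $\vartheta_0$ and all $\eta'\in\Gamma$,
$$
0\le E_{\theta,\eta'}\psi_{\theta,\eta}(Y)\le C(\eta'-\eta)^{2m}. \tag{4.2}
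$$

Put $w=(\psi,w_1,\ldots,w_{2m-1})$ and $\mu^0=E_{\vartheta_0}w$. The map $\vartheta\mapsto(E_\vartheta\psi,E_\vartheta w_1)$ has the identity as its Jacobian at $\vartheta_0$. For $\mu=(\mu_0,\ldots,\mu_{2m-1})$ near $\mu^0$, let $\sigma(\mu)$ be the second coordinate of the local inverse at $(\mu_0,\mu_1)$. Define
$$
\Phi(t,\mu)=\mu_0-a_0(t,\sigma(\mu))-\sum_{r=1}^{2m-1}a_r(t,\sigma(\mu))\,\mu_r .
$$
This is the mean of $\psi_{t,\sigma(\mu)}(Y)$ under any law for which $w$ has mean $\mu$.

Differentiating the identity $E_\vartheta\psi_\vartheta=0$ shows that, at $(\theta_0,\mu^0)$,
$$
\Phi=0,\qquad\partial_t\Phi=-1,\qquad\nabla_\mu\Phi=(1,0,\ldots,0).
$$
Choose $\varepsilon_0>0$ and a ball around $\mu^0$ so small that, for $|t-\theta_0|\le\varepsilon_0$ and $\mu$ in the ball, $\partial_t\Phi\le-1/2$ and (4.2) applies at $(t,\sigma(\mu))$. After shrinking the ball, $\Phi(\cdot,\mu)$ has a unique zero $\tau(\mu)$ in this interval. The function $\tau$ is smooth, with gradient $(1,0,\ldots,0)$ at $\mu^0$.

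Suppose that $\mu=\mu(\theta,G)$ lies in the ball and $|\theta-\theta_0|\le\varepsilon_0$. Integrating (4.2) with respect to $G$ bounds $\Phi(\theta,\mu)$ from both sides, and yields
$$
0\le\tau(\mu)-\theta\le2C\int\{\eta'-\sigma(\mu)\}^{2m}G(d\eta'). \tag{4.3}
$$

*Step 3: a global functional.* The set of $(\theta,G)$ with $\theta\in\Theta$ and $|\theta-\theta_0|\ge\varepsilon_0$ is compact when $G$ carries the weak topology. By (R2)$_m$(a), each of its points is distinguished from $\vartheta_0$ by the probability of some event. This probability is continuous in $(\theta,G)$, so finitely many events suffice. Append their indicators to $w$.

There is now a ball around the enlarged $\mu^0$ in which $\mu=\mu(\theta,G)$ implies $|\theta-\theta_0|<\varepsilon_0$, and hence (4.3). Take a smooth $\chi$ with values in $[0,1]$, supported in this ball and equal to one near $\mu^0$. Set
$$
\tau^+=\chi\tau+(1-\chi)\max\Theta .
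$$
Property (B1) follows from (4.3).

For (B2), let $(\theta,\eta)$ be near $\vartheta_0$, and let $G$ be supported within a small distance $t$ of $\eta$. Then $\mu(\theta,G)=E_{\theta,\eta}w+O(t)$, so $\sigma(\mu)=\eta+O(t)$, and (4.3) gives the bound. For $t$ bounded away from zero, (B2) follows from the boundedness of $\tau^+$. Finally, (B3) holds near $\vartheta_0$ by continuity, since $\mathrm{Var}_{\vartheta_0}\psi<1/J$. □

**Proof of Lemma 2.2.** Given the bin labels, different bins are independent, and the observations within a bin are independent and identically distributed. Let $\mu_k$ be the mean of $w(Y)$ in $\Pi_k$. Let $d_1,\ldots,d_N$ be the group averages minus $\mu_k$.

For $\tau=\tau^\pm$, write
$$
\tau(\mu_k+d)=\sum_{r=0}^N\tau_r(d,\ldots,d)+O(|d|^{N+1}),
$$
where $\tau_r$ is symmetric and $r$-linear. If $\bar d_A$ is the average of $d_l$ over $l\in A$, then
$$
|A|^N\tau_r(\bar d_A,\ldots,\bar d_A)=\sum_{(l_1,\ldots,l_N)\in A^N}\tau_r(d_{l_1},\ldots,d_{l_r}).
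$$
In the alternating sum (2.3), inclusion–exclusion removes all tuples except the permutations $\pi$. Therefore
$$
V_k^\pm=\frac1{N!}\sum_\pi\sum_{r=0}^N\tau_r(d_{\pi(1)},\ldots,d_{\pi(r)})+O\big(\max_l|d_l|^{N+1}\big).
$$
The $d_l$ are independent and centered, and $E'|d_l|^r=O(n_k^{-r/2})$. Hence
$$
E'V_k^\pm=\tau^\pm(\mu_k)+O(n_k^{-(N+1)/2}),\qquad \mathrm{Var}'\,V_k^\pm=v_k^\pm/n_k+O(n_k^{-3/2}), \tag{4.4}
$$
where $v_k^\pm$ is the variance of $\nabla\tau^\pm(\mu_k)^tw(Y)$ in the bin. On $\mathcal E$ the first remainder is $O(n^{-1/2})$.

The members of $\Sigma$ are uniformly Hölder continuous of order $\beta'=\min(\beta,1)$. Let $x_k$ be the midpoint of $\Pi_k$, and $G_k$ the law of $\eta(X)$ given $X\in\Pi_k$. Then
$$
\mu_k=\mu(\theta(x_k),G_k)+O(\omega^{\beta'}). \tag{4.5}
$$
The weights satisfy
$$
\sum_k|W_k(x)|\le h^{-j}\int|K|,\qquad\sum_kW_k(x)_\pm^2\le\frac{\omega}{h^{2j+1}}\int K_\pm^2 . \tag{4.6}
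$$
By (B1) and (4.4)–(4.6),
$$
E'T(x)\ge h^{-j}\int K(v)\theta(x+hv)\,dv-Ch^{-j}(\omega^{\beta'}+n^{-1/2}).
$$
The integral term differs from $\theta^{(j)}(x)$ by at most $Lb(K)h^{\beta-j}$. The last term is $O(e_n)$ by (2.2). The variance bound follows from (4.4), (4.6) and $n_k\ge n\omega/q^2$. None of the constants involves the design distribution, $\theta$ or $\eta$. □

The next lemma describes $T$ and $\tilde T$ when the nuisance curve is Hölder continuous.

**Lemma 4.2** *Assume (R0) and (R1). Fix an elementary envelope whose bracket has order $m$ and bounds $J^\pm$ on $U$. Suppose that $2ms(1-1/N)>\rho$ and $q>1/\min f_X$. Consider the pairs in $\Sigma\times\mathcal N(s,M)$ that take values in $U$ on a fixed neighborhood of $B$. Uniformly over these pairs, with probability tending to one, $\mathcal E$ occurs and*
$$
h^{j-\beta}\max_{x\in B}\Big|T(x)-h^{-j}\int K(v)\theta(x+hv)\,dv\Big|\le\Big\{\frac{2\int(K_+^2/J^++K_-^2/J^-)}{(2\beta+1)(1-1/q)\min_Bf_X}\Big\}^{1/2}+o(1).
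$$
*The same holds for $\tilde T$, with $\tilde K_q$ in place of $K$ and $1/q$ in place of $1-1/q$.*

**Proof.** Since $n\omega\ge n^{1/N}/2$, Chernoff's inequality gives $n_k=(1-1/q)n\omega f_X(x_k)\{1+o(1)\}$ for all $k$, with probability tending to one. The pilot counts behave in the same way, so $\mathcal E$ occurs. We condition on such labels and treat $T$; the argument for $\tilde T$ is identical.

The measure $G_k$ is supported within $M\omega^s$ of $\eta(x_k)$. By (B2), (4.4) and (4.5),
$$
E'V_k^\pm=\theta(x_k)+O(\omega^{2ms}+\omega^{\beta'}+n^{-1/2})=\theta(x_k)+o(h^\beta).
$$
It therefore suffices to bound $Z=T-E'T$.

Let $A$ denote the square root on the right of the asserted inequality. By (B3), $v_k^\pm\le1/J^\pm+o(1)$. With (4.6) this gives
$$
\mathrm{Var}'Z(x)\le\{A^2+o(1)\}\,\frac{(2\beta+1)h^{2(\beta-j)}}{2\log n}.
$$
The independent summands of $Z(x)$ are bounded by $C\omega h^{-j-1}$. Because $1/N<\rho$, this is $O(n^{-c}h^{\beta-j})$ for some $c>0$. For fixed $A'>A$, Bernstein's inequality gives
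$$
P'\{|Z(x)|>A'h^{\beta-j}\}\le n^{-(A'/A)^2/(2\beta+1)+o(1)}.
$$
Summed over a grid of mesh $h/\log n$, these probabilities tend to zero.

If $|x-x'|\le h/\log n$, then $|W_k(x)-W_k(x')|\le C\omega h^{-j-1}/\log n$, and only $O(h/\omega)$ of these differences are nonzero. Hence $Z(x)-Z(x')$ has variance $O(h^{2(\beta-j)}/\log^3n)$. By Bernstein's inequality, it exceeds $h^{\beta-j}(\log n)^{-1/2}$ in absolute value with probability $O(n^{-3})$. This extends the bound to a grid of mesh $n^{-2}$. Since $Z$ has Lipschitz constant $O(h^{-j-1})$, the bound extends to all of $B$. □

**Proof of Theorem 2.1.** (i) Consider an elementary upper envelope of level $\alpha'$. It cannot fail outside $\mathcal E$. On $\mathcal E$, let $x^*$ be the smallest maximizer of the continuous function $\theta^{(j)}-\tilde T$ on $B$.

The point $x^*$ is determined by the pilot sample. So Lemma 2.2 and Chebyshev's inequality show that, with conditional probability at least $1-\alpha'$,
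$$
\theta^{(j)}(x^*)\le T(x^*)+Lb(K)h^{\beta-j}+C_0(1+\alpha'^{-1/2})e_n .
$$
On that event, for every $x\in B$,
$$
\theta^{(j)}(x)\le\tilde T(x)+\theta^{(j)}(x^*)-\tilde T(x^*)\le u(x).
$$
Lower envelopes are treated in the same way. Summing the levels $\alpha2^{-i}$ proves (i).

(ii) By Lemma 2.1 and compactness, finitely many retained brackets of order $m$ have sets $U$ that cover $\Theta\times\Gamma$. The class $\Sigma\times\mathcal N(s,M)$ is equicontinuous. We can therefore cover $B_0$ by finitely many rational intervals $B$, so short that each pair maps a fixed neighborhood of each $B$ into one of the sets $U$. On $B$, definition (2.5) gives
$$
u-\theta^{(j)}\le2\max_B|\tilde T-\theta^{(j)}|+\max_B(T-\theta^{(j)})+Lb(K)h^{\beta-j}+O(e_n). \tag{4.7}
$$
Fix $K$, and take $N$ and $q$ large. By Lemma 4.2, the right side is at most $Ch^{\beta-j}$ with probability tending to one, uniformly. The lower margin is bounded in the same way. □

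For the exact constant we need the dual of problem (2.6). Write $P=P_{x_0}$, suppose that $I_m^\pm>0$, and define
$$
\|g\|_*^2=\frac{(2\beta+1)f_X(x_0)}2\int(I_m^+g_+^2+I_m^-g_-^2),\qquad
(\|K\|^*)^2=\frac2{(2\beta+1)f_X(x_0)}\int\Big(\frac{K_+^2}{I_m^+}+\frac{K_-^2}{I_m^-}\Big).
$$
The functional $\|\cdot\|_*$ is sublinear and comparable to the $L^2$ norm. Moreover $\sup_{\|g\|_*\le1}\int Kg=\|K\|^*$.

**Lemma 4.3** *If $I_m^\pm>0$ and $[P]_\beta<L$, then $\Delta_{jm}^+<\infty$. For each $c>\Delta_{jm}^+$ there is a retained kernel $K$ with*
$$
Lb(K)+\int KP+\|K\|^*<c .
$$

**Proof.** For $R\ge1$, let $\Delta_R$ be the supremum of $g^{(j)}(0)$ over all functions on $[-R,R]$ that satisfy $[g+P]_\beta\le L$ and $\|g\|_*\le1$ on that interval. On each unit interval, such a $g$ is within a constant of its Taylor polynomial and has bounded $L^2$ norm. Its derivatives up to order $p$ are therefore bounded, independently of $R$. In particular $\Delta_{jm}^+\le\Delta_R<\infty$.

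Multiply $g$ by $\chi(\cdot/R)$, where $\chi\in C_c^\infty(-1,1)$ takes values in $[0,1]$ and equals one near zero. This does not increase $\|g\|_*$. Leibniz's rule gives
$$
[g\chi(\cdot/R)+P]_\beta\le L+O(R^{-(\beta-p)}).
$$
For integer $\beta$ we use here that $\chi g^{(\beta)}+P^{(\beta)}$ is a convex combination of $g^{(\beta)}+P^{(\beta)}$ and $P^{(\beta)}$. As $[P]_\beta<L$, multiplication by a factor $1-o(1)$ restores the constraint. Both constraints are convex and translation invariant, so mollification preserves them. Thus $\Delta_R\to\Delta_{jm}^+$. Fix $R$ with $\Delta_R<c$.

Let $\mathfrak p$ be the Minkowski functional of $\{g:[g+P]_\beta\le L\}$ on the Hölder space over $[-R,R]$. Then $g^{(j)}(0)\le\Delta_R\max\{\mathfrak p(g),\|g\|_*\}$. Extend the functional $(g,g)\mapsto g^{(j)}(0)$, by the Hahn–Banach theorem, to the product of the Hölder space and $L^2[-R,R]$. We obtain a linear functional $\ell$ and $K\in L^2[-R,R]$ with
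$$
g^{(j)}(0)=\ell(g)+\int Kg,\qquad\sup_{\mathfrak p(g)\le1}\ell(g)+\|K\|^*\le\Delta_R .
$$
The functional $\ell$ vanishes on polynomials of degree at most $p$, so $K$ has the required moments. Since $P^{(j)}(0)=0$, the supremum is at least $Lb(K)+\int KP$.

Among kernels with these moments and a common compact support, $b(K)$ is $L^2$-continuous by Taylor's formula. So are $\int KP$ and $\|K\|^*$. Mollify $K$, correct its moments by a small combination of fixed smooth functions, and approximate the result by a retained kernel. □

**Proof of Theorem 2.2.** By symmetry it suffices to treat the upper margin. Lemma 2.1 gives $I_m^\pm>0$, so we may take $K$ from Lemma 4.3. Since $\theta$ has $p+1$ continuous derivatives,
$$
h^{-j}\int K(v)\theta(x+hv)\,dv-\theta^{(j)}(x)=h^{\beta-j}\Big\{\int KP_x+o(1)\Big\}
$$
uniformly near $x_0$. For $\tilde K_q$ the corresponding bias is $o(h^{\beta-j})$, and $\int\tilde K_q^2\le q^{-2}\int\tilde K^2$.

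Choose rationals $J^\pm$ just below $I_m^\pm$, and a retained bracket of order $m$ with these bounds whose set $U$ contains $\vartheta_0$. Take $N$ and $q$ large, and let $B$ be a short rational interval with $x_0$ in its interior. For small $\varepsilon$, Lemma 4.2 applies to all $\eta\in\mathcal N_\varepsilon$. By (4.7), with probability tending to one uniformly,
$$
D_n^+(\varepsilon)\le Cq^{-1/2}+\max_{x\in B}\int KP_x+\Big\{\frac{2\int(K_+^2/J^++K_-^2/J^-)}{(2\beta+1)(1-1/q)\min_Bf_X}\Big\}^{1/2}+Lb(K)+o(1).
$$
Let $J^\pm$ approach $I_m^\pm$, let $q$ grow, and let $B$ shrink to $x_0$. Apart from the $o(1)$ term, the right side approaches $\int KP+\|K\|^*+Lb(K)<c$. One fixed elementary envelope therefore gives the result. □

**Proof of Theorem 2.3.** Again we treat the upper margin. We construct many alternatives, each with one bump added to $\theta$, whose average cannot be distinguished from a mixture of laws with $\eta\in\mathcal N_\varepsilon$.

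*Step 1: constants.* Shrinking a nearly extremal function in (2.6), we find $g\in C_c^\infty$ with $g^{(j)}(0)>c$ that satisfies both constraints strictly. By Lemma 4.1, choose nearly optimal $c_r^\pm$ and $\nu^\pm$ in (2.1) with $c_{2m-1}^\pm=0$. For $0\le t\le1$ and $f=f(\cdot;\vartheta_0)$, put
$$
S_t^\pm=\frac1f\Big[\pm\partial_\theta f+\sum_{r=1}^{2m-2}c_r^\pm t^r\partial_\eta^rf+\int\{f(\cdot;\theta(x_0),\eta')-f\}\,\nu^\pm(d\eta')\Big].
$$
These functions have bounded second moments under $\vartheta_0$. So does
$$
\Xi=1+\frac1f\int f(\cdot;\theta(x_0),\eta')\,(\nu^++\nu^-)(d\eta').
$$

Let $\chi:[0,1]\to[0,1]$ be Lipschitz, vanish at both endpoints, and equal one on most of the interval. Put $\bar I^\pm=\int_0^1E_{\vartheta_0}(S^\pm_{\chi(t)})^2\,dt$. These choices can be made so that
$$
v_0=f_X(x_0)\int(\bar I^+g_+^2+\bar I^-g_-^2)<\frac2{2\beta+1}.
$$
Fix $\gamma>0$, $0<\lambda<1$ and $\zeta$ such that
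$$
(1+\lambda)v_0/2<\zeta<1/(2\beta+1)-\gamma. \tag{4.8}
$$
Finally, fix $\kappa>0$ with $(2m-2)s(1+2\kappa)<\rho$, and let $\delta=n^{-1-\kappa}$. Put $a=n^{-s(1+2\kappa)}$ if $m\ge2$, and $a=0$ if $m=1$. In the latter case all sums over $r$ below are empty.

*Step 2: the laws $Q_k$.* Consider the cells $C=[x_C,x_C+\delta)$, $x_C\in\delta\mathbb Z$, that lie within $n^{-\gamma}$ of $x_0$. On such a cell let
$$
\eta(x)=\eta_0(x)+a\,\xi_C\,\chi((x-x_C)/\delta), \tag{4.9}
$$
and let $\eta=\eta_0$ elsewhere. Under $Q_0$ the curve of interest is $\theta$, and the $\xi_C$ are independent and uniform on $[-1,1]$. Since $a\delta^{-s}\to0$, the law $Q_0$ is, for large $n$, a mixture of laws $P_{\theta,\eta}$ with $\eta\in\mathcal N_\varepsilon$. For $m=1$ it equals $P_{\theta,\eta_0}$.

Choose $k_n\asymp n^{-\gamma}/h$ points $z_k$ within $n^{-\gamma}/2$ of $x_0$, such that the bumps $g_k(x)=h^\beta g((x-z_k)/h)$ have supports at least $h$ apart.

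For large $n$ we have $\theta+g_k\in\Sigma$. For integer $\beta$ this follows from $[g+P]_\beta<L$ and the continuity of $\theta^{(\beta)}$. For other $\beta$, consider the Hölder quotient of $\theta+g_k$. At distances below $\sqrt h$ the contribution of $\theta$ is $o(1)$, and at larger distances that of $g_k$ is $o(1)$. The values remain in $\Theta$ because $\vartheta_0$ is interior.

The law $Q_k$ differs from $Q_0$ in three ways.

1. The curve of interest is $\theta+g_k$.
2. With a fixed probability density $\varpi\in C_c^\infty(-1,1)$, the variable $\xi_C$ has density
$$
\frac12+\sum_{r=1}^{2m-2}(-1)^ra^{-r}t_{rC}\,\varpi^{(r)}(\xi),\qquad t_{rC}=c_r^+g_k(x_C)_++c_r^-g_k(x_C)_- .
$$
This is a probability density for large $n$, because $h^\beta a^{-r}\to0$ for $r\le2m-2$.
3. Independently for each observation, the value (4.9) is replaced by a draw from the subprobability measure $g_k(X_i)_+\nu^++g_k(X_i)_-\nu^-$. With the remaining probability it is kept.

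The replacements can be built into a random measurable nuisance curve, by using one independent uniform variable on each interval of length $n^{-3}$. With probability $1-O(1/n)$, no two design points share such an interval. So $Q_k$ is within $O(1/n)$, in total variation, of a mixture of laws with curve of interest $\theta+g_k$ and measurable nuisance curves. The coverage assumption gives
$$
\min_kQ_k(\mathcal A)\ge1-\alpha-o(1),\qquad
\mathcal A=\bigcup_k\{u(z_k)-\theta^{(j)}(z_k)>ch^{\beta-j}\}. \tag{4.10}
$$

*Step 3: the likelihood ratio of one cell.* Given the design, the cells are independent. Thus $\Lambda_k=dQ_k/dQ_0=\prod_C(1+Z_C)$, where the product is over the nonempty cells that meet the support of $g_k$.

Fix an integer $n_0>1/\kappa$. With probability $1-O(n^{1-\kappa n_0})$, no cell contains more than $n_0$ observations. We work on this design event.

Let $F_k(\xi)$ be the density under $Q_k$ of the responses in $C$, given the design and $\xi_C=\xi$, divided by $\prod_{X_i\in C}f(Y_i;\vartheta_0)$. Integration by parts gives $1+Z_C=\mathcal L_k/\mathcal L_0$, where
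$$
\mathcal L_0=\frac12\int_{-1}^1F_0,\qquad
\mathcal L_k=\frac12\int_{-1}^1F_k+\sum_{r=1}^{2m-2}a^{-r}t_{rC}\int F_k^{(r)}\varpi . \tag{4.11}
$$

Let $\mathcal G_C$ be the event that $H_{2m}(Y_i)\le n^\iota$ for all observations in $C$, where $\iota>0$ is small. By (R1), its complement has conditional probability $O(n^{-2})$ under every $Q_k$, $k\ge0$.

Apart from the replaced nuisance values, all parameters occurring in $C$ are within $O(n^{-c_0})$ of $\vartheta_0$, for some $c_0>0$ independent of $\iota$. On $\mathcal G_C$, the following therefore hold for such parameters $\vartheta'=(\theta',\eta'')$, with a constant $c_1$ independent of $\iota$.

- The derivatives of $f(Y_i;\vartheta')/f(Y_i;\vartheta_0)$ of orders up to $2m-1$, including order zero, are $O(n^{c_1\iota})$.
- They differ from their values at $\vartheta_0$ by $O(n^{c_1\iota-c_0})$.
- $f(Y_i;\theta',\eta')=f(Y_i;\theta(x_0),\eta')\{1+O(n^{\iota-c_0})\}$ for all $\eta'\in\Gamma$.

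For small $\iota$ it follows that $\mathcal L_0=1+o(1)$. Also $F_k\ge1-o(1)$, since the replacement terms are nonnegative. As $\mathcal L_k$ is an average of $F_k$, we get $Z_C\ge-o(1)$ on $\mathcal G_C$.

Each derivative with respect to $\xi$ produces a factor $a$, and these factors cancel $a^{-r}$ in (4.11). Consequently, on $\mathcal G_C$ and with $c_2$ independent of $\iota$,
$$
|\mathcal L_k-\mathcal L_0|\le Ch^\beta n^{c_2\iota}\prod_{X_i\in C}\Xi(Y_i). \tag{4.12}
$$
If $C$ contains only the observation $i$, put $\chi_i=\chi((X_i-x_C)/\delta)$. The same expansion, together with $g_k(x_C)=g_k(X_i)+o(h^\beta)$, gives
$$
\mathcal L_k-\mathcal L_0=g_k(X_i)_+S^+_{\chi_i}(Y_i)+g_k(X_i)_-S^-_{\chi_i}(Y_i)+o(h^\beta)\,\Xi(Y_i). \tag{4.13}
$$

*Step 4: summing over the cells.* Write $E_0^X$ for expectation under $Q_0$ given the design. Recall that $nh^{2\beta+1}=\log n$.

The expected number of cells that meet the support of $g_k$ and contain two or more observations is $O(n^{1-\kappa}h)$. By (4.12), they contribute $O_P(n^{2c_2\iota-\kappa}\log n)$ to $\sum_CE_0^X(Z_C^2;\mathcal G_C)$. This is $o_P(1)$ for small $\iota$.

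By (4.13), the other cells contribute at most
$$
\sum_{i=1}^n\big\{g_k(X_i)_+^2E_{\vartheta_0}(S^+_{\chi_i})^2+g_k(X_i)_-^2E_{\vartheta_0}(S^-_{\chi_i})^2\big\}+o_P(\log n).
$$
Since $\delta/h\to0$, the sum over $i$ has mean $\{v_0+o(1)\}\log n$. Its variance is $O(nh^{4\beta+1})=o(1)$. Thus, uniformly in $k$,
$$
\sum_CE_0^X(Z_C^2;\mathcal G_C)\le\{v_0+o_P(1)\}\log n. \tag{4.14}
$$

For $z\ge-o(1)$, Taylor's formula gives
$$
(1+z)^{1+\lambda}\le1+(1+\lambda)z+\{1+o(1)\}\tfrac12\lambda(1+\lambda)z^2 .
$$
Moreover $E_0^X(Z_C;\mathcal G_C)\le Q_0(\mathcal G_C^c\mid X_1,\ldots,X_n)=O(n^{-2})$. Put $\mathcal G=\bigcap_C\mathcal G_C$. Multiplying over the cells and using (4.14), we obtain
$$
Q_k(\Lambda_k>n^\zeta,\ \mathcal G\mid X_1,\ldots,X_n)\le n^{-\lambda\zeta}E_0^X(\Lambda_k^{1+\lambda};\mathcal G)\le n^{-\lambda\{\zeta-(1+\lambda)v_0/2\}+o_P(1)} .
$$
In view of (4.8) and $Q_k(\mathcal G)\to1$, it follows that $\max_kQ_k(\Lambda_k>n^\zeta)\to0$.

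*Step 5: averaging over the bumps.* Different bumps involve different cells. So, under $Q_0$ and given the design, the $\Lambda_k$ are independent with mean one.

Let $\Lambda_k'=\Lambda_k1(\Lambda_k\le n^\zeta)$. Then $E_{Q_0}(\Lambda_k-\Lambda_k')=Q_k(\Lambda_k>n^\zeta)$, which tends to zero uniformly in $k$. The conditional variance of $k_n^{-1}\sum_k\Lambda_k'$ is at most $n^\zeta/k_n$, which tends to zero by (4.8). Therefore
$$
E_{Q_0}\Big|k_n^{-1}\sum_k\Lambda_k-1\Big|\to0 .
$$
Together with (4.10), this gives $Q_0(\mathcal A)\ge1-\alpha-o(1)$. For large $n$, the event $\mathcal A$ implies $D_n^+(\varepsilon)>c$. The description of $Q_0$ in Step 2 now yields both assertions. □
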